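# MODEL SUPERINDUCTION AND BORDER RANK UNDER MIXTURES OF G-PRIORS

Claude

*Autonomous unpublished manuscript*

Model superinduction is the selection of ever larger models when the data come from outside the model space. We ask whether being outside the model space is enough to cause it. For kernel regression with unknown centers under a mixture of $g$-priors, it is not. Superinduction occurs if, and only if, the mean function has infinite border rank, meaning that it is not a limit of sums of a bounded number of kernels. Otherwise the posterior model size stays bounded, even if every model is wrong. This holds for spline, Bézier, Gaussian and sigmoidal kernels in any dimension. For smooth kernels with a scalar center we find the limiting size. A derivative of order $d-1$ of the kernel is a limit of sums of $d$ kernels, yet standard priors spend $d+\sqrt d+O(1)$ kernels on it. The posterior always recovers the border rank exactly when the prior odds against an extra kernel are super-polynomial and sub-exponential in the sample size. Under independent normal priors on the coefficients, the same mean functions do cause superinduction.

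*MSC2020 subject classifications:* Primary 62F15; secondary 62G08, 41A30.

*Keywords and phrases:* Model selection, $g$-prior, $\mathcal M$-open, kernel regression, border rank.

## 1. Introduction.

Let $\{K_t:t\in T\}$ be a dictionary of kernels, and let $M_p$ be the model $Y=\sum_{j\le p}\beta_jK_{t_j}(x)+\epsilon$, with unknown centers $t_1,\dots,t_p$. Given the centers this is a linear model, and it is common to place a $g$-prior, or a mixture of $g$-priors (Liang et al., 2008), on $\beta$. Examples include free-knot splines (DiMatteo, Genovese and Kass, 2001; Kang and Jeong, 2023) and radial basis networks (Andrieu, de Freitas and Doucet, 2001). The problem is $\mathcal M$-closed if the mean function belongs to some $M_p$, and $\mathcal M$-open otherwise.

Fontana and Sansó (2023) show that, in the $\mathcal M$-open case and barring degeneracies, the larger of two fixed nested linear models is eventually preferred. They call this *model superinduction*, illustrate it with kernel regressions, and regard it as unavoidable. To slow it down they propose a new hyper-prior on $g$, together with prior odds that are super-polynomial but sub-exponential in $n$. Their theorem says that every fixed set of centers is eventually abandoned. It does not say whether the posterior responds by adding kernels or by moving the ones it has. Does the *number* of kernels diverge for every mean function outside the model space?

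Earlier work suggests that it should. Berk (1966) shows that a misspecified posterior approaches the best fitting parameters, and Mukhopadhyay, Samanta and Chakrabarti (2015) prove loss efficiency for $g$-priors. The closest result is that of Cai, Campbell and Broderick (2021), who prove that the posterior number of components of a misspecified finite mixture diverges. Mixture weights are bounded, however, and regression coefficients are not. Sums of $p$ kernels therefore need not form a closed set, a fact that is well known for exponential sums and splines (Braess, 1986), tensors (de Silva and Lim, 2008) and neural networks (Petersen, Raslan and Voigtlaender, 2021). The marginal likelihood expansions of singular learning theory (Watanabe, 2009; Drton and Plummer, 2017) assume that a best parameter exists, which fails at the missing limit points.

We establish three results. First, superinduction fails at exactly these limit points. Second, for smooth kernels we compute the size on which the posterior settles, which can exceed the smallest size that approximates the mean arbitrarily well. This leads to a characterization of the class of prior odds that Fontana and Sansó proposed on practical grounds. Third, the exception disappears under independent normal coefficients. The $g$-prior differs because it depends on the kernels only through their span, so it puts no penalty on the large, cancelling coefficients that the limit points require.

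Section 2 gives the set-up, and Section 3 approximates the Bayes factors. Section 4 determines when superinduction occurs, and Section 5 finds the limiting size when it does not. Section 6 contains examples.

## 2. Kernel models and set-up.

We observe $y_i=f(x_i)+\sigma\epsilon_i$ for $i\le n$, where the $x_i$ are uniform on $[0,1]^k$, the $\epsilon_i$ are standard normal, and all are independent. The set $T$ is a compact box with nonempty interior. The function $f$ is bounded, is not almost everywhere zero, and lies in the closed linear span of the dictionary in $L^2$. There are no covariates common to all models.

For $\mathbf t\in T^p$, let $V_{\mathbf t}$ be the span of $K_{t_1},\dots,K_{t_p}$. Let $\Sigma_p=\bigcup_{\mathbf t\in T^p}V_{\mathbf t}$ and $\Sigma_0=\{0\}$. Borrowing terms from tensor decomposition, the *rank* of $f$ is the least $p$ with $f\in\Sigma_p$. Its *border rank* is

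$$\operatorname{brk}(f)=\inf\{p:\ f\text{ is an almost everywhere limit of elements of }\Sigma_p\}.$$

The $\mathcal M$-open case is that of infinite rank.

Given $p$, the centers are a priori independent and uniform on $T$. The prior on the size is

$$\Pr(p)\propto a_p\,b_n^{-p},\qquad 0\le p\le p_n,$$

where $a_p\in(0,1]$ is a fixed sequence and $\log^2n\le p_n<n$. Constant $b_n$ covers geometric and Poisson priors. Growing $b_n$ corresponds to the model space prior of Fontana and Sansó (2023). Adapting their notation, we write $b\in\mathcal H$ if $\log b_n/\log n\to\infty$ and $\log b_n/n\to0$.

We say that *superinduction occurs* if $\Pr(p\le P\mid y)\to0$ for every $P$. Limits of posterior probabilities are in probability, and "w.h.p." means with probability tending to one. The norm $\|\cdot\|$ is the Euclidean norm of the vector of values at $x_1,\dots,x_n$. Positive constants $c,C$ do not depend on $n$.

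**ASSUMPTIONS 1.**

A1. The map $(t,x)\mapsto K_t(x)$ is continuous and globally subanalytic.

A2. The pseudo-dimension of $\Sigma_p$, that is, the VC dimension of its subgraphs, is bounded by a polynomial in $p$.

A3. $\inf_nb_n>1$ and $\log b_n=o(n)$.

A1 covers continuous semialgebraic kernels, and kernels that are analytic on a neighborhood of $T\times[0,1]^k$. A2 holds for any kernel computed by finitely many arithmetic operations, comparisons and exponentials (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Chapter 8). Both therefore hold for hockey sticks and their products, Bézier kernels with a positive integer exponent, Gaussian kernels, and logistic or ReLU ridge functions.

## 3. $g$-priors.

Given $\mathbf t$, we place a mixture of $g$-priors on $\beta$, with a proper hyper-prior that may depend on $n$ and $p$, and we let $\pi(\sigma^2)\propto\sigma^{-2}$. Write $RSS_{\mathbf t}$ for the residual sum of squares, $R_{\mathbf t}=RSS_{\mathbf t}/\|y\|^2$ and $u=1/(1+g)$. The Bayes factor against $M_0$ is $BF_p(R_{\mathbf t})$, where

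$$BF_p(R)=\int u^{p/2}\{R+u(1-R)\}^{-n/2}\,\pi(du)$$

is non-increasing in $R$. Configurations whose design matrix is rank deficient have no $g$-prior and get weight zero, so all integrals over $\mathbf t$ exclude them. By scale invariance we take $\sigma=1$ in the proofs.

### 3.1. *Hyper-priors on g.*

We need one property of the hyper-prior.

**ASSUMPTIONS 2.**

A4. There are $\kappa=\kappa_n\in[n/4,n/2]$, $\theta>0$ and $\zeta\in\mathbb R$ such that $w_p(R)=R^\kappa BF_p(R)$ is non-decreasing on $(0,1]$, and

$$\log w_p(R)=\big[\zeta-\{\theta+o(1)\}p/2\big]\log n$$

uniformly for $1\le p\le\log^2n$ and $R$ in compact subsets of $(0,1)$.

Thus each kernel costs a factor of about $n^{-\theta/2}$. If $\kappa=n/2$, then

$$w_p(R)=\int u^{p/2}\{1+u(1-R)/R\}^{-n/2}\pi(du),$$

which is non-decreasing. On compact sets of $R$ the second factor of the integrand lies between $e^{-Cnu}$ and $e^{-cnu}$. Also $u^{p/2}e^{-cnu/2}\le(p/cn)^{p/2}$. These bounds give the first two cases below.

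*Priors with $g$ of order $n$.* If $\{1/(3n)\le u\le1/n\}$ has prior probability $n^{-o(1)}$, then A4 holds with $\theta=1$ and $\zeta=0$. This covers the unit information, Zellner–Siow, hyper-$g/n$ and robust priors, and the prior of Maruyama and George (2011).

*Beta priors.* If $u\sim\mathrm{Be}(a,b)$, as for the hyper-$g$ prior, then A4 holds with $\theta=1$ and $\zeta=-a$.

*Fontana and Sansó prior.* For $r\in(0,1)$ and $p_n<n^r$, their Bayes factor is

$$BF_p(R)=R^{-(n-n^r)/2}\,\frac{\Gamma(n^r/2)\,\Gamma((n-p)/2)}{\Gamma((n^r-p)/2)\,\Gamma(n/2)}.$$

So A4 holds for large $n$ with $\kappa=(n-n^r)/2$, $\theta=1-r$ and $\zeta=0$.

### 3.2. *An approximation for the Bayes factors.*

Let $R_*=\|\epsilon\|^2/\|y\|^2$, and let $d\mathbf t$ denote the prior on the centers. Then

$$\Pr(p\mid y)\propto a_pb_n^{-p}J_p,\qquad J_p=R_*^\kappa\int BF_p(R_{\mathbf t})\,d\mathbf t,\qquad J_0=R_*^\kappa .$$

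Let $D_{\mathbf t}=\min_{v\in V_{\mathbf t}}\|f-v\|$. Let $F_p(z)$ be the prior probability that $\mathbf t\in T^p$ has full rank and $D_{\mathbf t}\le z$.

**PROPOSITION 1.** *Under A1, A2 and A4, there is $H=(\log n)^A$, with $A\ge2$ constant, for which the following hold.*

1. *For fixed $p<\operatorname{brk}(f)$, w.h.p. $J_p\le e^{-cn}$.*
2. *For each $\delta>0$ there is a fixed $p$ such that w.h.p. $J_p\ge e^{-\delta n}$.*
3. *For fixed $p\ge1$ and $\eta>0$, w.h.p.*
$$n^{-\eta}F_p(1)\le n^{\theta p/2-\zeta}J_p\le n^\eta\{F_p(2\sqrt H)+e^{-H/16}\}.$$
4. *W.h.p. $J_p\le n^{\zeta+1-\theta p/4}$ for all $1\le p\le\log^2n$, and $J_p\le n^2$ for all $2\le p\le p_n$.*

*The same is true if the centers are uniform on a regular grid whose mesh tends to zero.*

The proof is in the appendix. It follows that polynomial prior mass at a single size rules out superinduction.

**COROLLARY 1.** *Assume A1–A4, and suppose that w.h.p. $F_{p_0}(1)\ge n^{-C}$ for some fixed $p_0\ge1$. Then $\Pr(\operatorname{brk}(f)\le p\le P\mid y)\to1$ for some finite $P$. If $b\in\mathcal H$, one may take $P=p_0$.*

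PROOF. By part 3, w.h.p. $J_{p_0}\ge n^{-C'}$. Part 1 and A3 then eliminate the sizes below $\operatorname{brk}(f)$. For $P\ge p_0$, part 4 gives

$$\sum_{p>P}b_n^{p_0-p}J_p\le\sum_{p>P}n^{\zeta+1-\theta p/4}+n^3b_n^{\,p_0-\log^2n},$$

which is $o(n^{-C'})$ for large $P$. For $P=p_0$, the left side is at most $n^3/b_n$, which is $o(n^{-C'})$ when $b\in\mathcal H$. □

## 4. When superinduction occurs.

Finite border rank says that good approximations of bounded size exist, but gives no rate. We show that they always have polynomial prior mass.

We write *definable* for globally subanalytic and use the following facts (van den Dries and Miller, 1996).

- Sets described by first-order formulas in definable sets are definable.
- In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- A definable set of positive volume contains a cube.
- A positive definable function of $\delta\in(0,1)$ exceeds $\delta^C$ near zero, for some $C$.

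We also use the theorem of Marker and Steinhorn (1994), in the following form. If $S_1,S_2,\dots$ belong to one definable family and $\mathcal U$ is an ultrafilter on $\mathbb N$, then $\{z:\{j:z\in S_j\}\in\mathcal U\}$ is definable.

**LEMMA 1.** *Under A1 and A2, if $p=\operatorname{brk}(f)<\infty$, then w.h.p. $F_p(1)\ge n^{-C}$.*

PROOF. Let $v_j\in\Sigma_p$ converge to $f$ almost everywhere. Apply the Marker–Steinhorn theorem to the subgraphs of the $v_j$, with a non-principal ultrafilter. It shows that the pointwise limit of $v_j$ along $\mathcal U$, set to zero where it is infinite, is definable. This limit equals $f$ almost everywhere, so we may assume that $f$ is definable.

For $\delta\in(0,1)$, let

$$S(\mathbf t,\beta,\delta)=\Big\{x\in[0,1]^k:\Big|\sum_j\beta_jK_{t_j}(x)-f(x)\Big|>\delta\Big\}.$$

Let $G_\delta$ be the set of $\mathbf t$ such that, for some $\beta$, the set $S(\mathbf t,\beta,\delta)$ contains no closed axis-parallel cube of side $\delta$. The sets $G_\delta$ form a definable family.

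For large $j$, the set $\{|v_j-f|>\delta/2\}$ has volume less than $\delta^k$. By uniform continuity of $K$, every $\mathbf t$ near the centers of such a $v_j$ lies in $G_\delta$. So the supremum of the sides of the cubes contained in $G_\delta$ is a positive definable function of $\delta$. Hence $G_\delta$ has prior probability at least $\delta^C$ for small $\delta$.

Next, suppose that $S=S(\mathbf t,\beta,\delta)$ contains no cube of side $\delta$. Put $S^0=S$, and let $S^i$ be the set of $x$ such that the segment of length $\delta$ from $x$ in the $i$th coordinate direction lies in $S^{i-1}$. Then $S^k$ is empty. Each line in direction $i$ meets $S^{i-1}$ in a uniformly bounded number of intervals, and each interval loses length at most $\delta$ in passing to $S^i$. Therefore $S$ has volume at most $C\delta$.

Take $\delta=n^{-2}$. For each $\mathbf t\in G_\delta$, with probability $1-O(1/n)$ no input falls in the corresponding set $S$, and then $D_{\mathbf t}\le1$. By Fubini's theorem and Markov's inequality, w.h.p. $D_{\mathbf t}\le1$ on at least half of $G_\delta$. If any such $\mathbf t$ were rank deficient, then $p-1$ kernels would approximate $f$ within distance 1. W.h.p. this is impossible, by Lemma 4 in the appendix. □

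**THEOREM 1** (Superinduction and border rank). *Assume A1–A4.*

1. *If $\operatorname{brk}(f)=\infty$, then superinduction occurs.*
2. *If $\operatorname{brk}(f)<\infty$, then $\Pr(\operatorname{brk}(f)\le p\le P\mid y)\to1$ for some finite $P$.*
3. *If $\operatorname{brk}(f)<\infty$ and $b\in\mathcal H$, then $\Pr(p=\operatorname{brk}(f)\mid y)\to1$.*

PROOF. For the first claim, fix $P$. By Proposition 1, w.h.p. $J_p\le e^{-cn}$ for all $p\le P$, while $J_{p'}\ge e^{-cn/2}$ for some fixed $p'$. The prior odds between these sizes are $e^{o(n)}$. The other claims follow from Lemma 1 and Corollary 1. □

## 5. The limiting model size.

We now identify the limit for smooth kernels with a scalar center.

**ASSUMPTIONS 3.**

A5. $T$ is an interval. The derivatives $\partial_t^jK_t(x)$ exist for all $j\ge0$ and are continuous in $(t,x)$. The functions $\partial^j_tK_t$, for $j\ge0$ and $t\in T$, are linearly independent.

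This is strong identifiability of every order, in the terminology of Heinrich and Kahn (2018). It holds for the Gaussian kernel and for $e^{tx}$, because the functions $x^je^{tx}$ are linearly independent. The relevant mean functions are

$$f=\sum_{i=1}^I\sum_{j<d_i}\alpha_{ij}\,\partial_t^jK_t\big|_{t=\tau_i},\qquad \tau_i\in T\text{ distinct},\quad\alpha_{i,d_i-1}\ne0.\tag{1}$$

By A5, such an $f$ is $\mathcal M$-open exactly when some $d_i\ge2$. Put

$$Q_{\mathbf t}(z)=\prod_{j\le p}(z-t_j),\qquad \Delta(\mathbf t)=\max_{i\le I,\ j<d_i}|Q_{\mathbf t}^{(j)}(\tau_i)|.$$

The first claim of the next lemma is classical for other modes of convergence (Braess, 1986). Wu and Yang (2020) use interpolation in a similar way for mixtures.

**LEMMA 2.** *Under A5, $f$ has finite border rank if, and only if, it has the form (1) almost everywhere, and then $\operatorname{brk}(f)=\sum_id_i$. For such $f$ and fixed $p$, w.h.p. every $\mathbf t\in T^p$ with distinct entries has full rank and satisfies*

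$$c\sqrt n\,\Delta(\mathbf t)\le D_{\mathbf t}\le C\sqrt n\,\Delta(\mathbf t).$$

PROOF. For $\mathbf z\in T^N$, consider the divided differences $K[z_1],\dots,K[z_1,\dots,z_N]$ in the variable $t$. They are continuous in $(\mathbf z,x)$. They form a basis for the span of the derivatives of $K$ at each node, of order below the multiplicity of that node. By compactness, their Gram matrices in $L^2$ are uniformly positive definite. The uniform law of large numbers then gives, w.h.p.,

$$\Big\|\sum_{l\le N}\gamma_lK[z_1,\dots,z_l]\Big\|\ge c\sqrt n\,|\gamma|\quad\text{for all }\mathbf z\text{ and }\gamma.\tag{2}$$

This proves the claim of full rank.

Suppose that a sequence in $\Sigma_p$ converges to $f$ almost everywhere. Write its terms in these bases, and pass to a subsequence along which the nodes converge to some $\mathbf z$. The coefficients are bounded, since otherwise dividing by their norm would give a nontrivial linear relation in the limit. So $f$ lies in the span associated with $\mathbf z$. Conversely, separating the nodes shows that every element of that span is a uniform limit from $\Sigma_p$. The representation (1) is unique, so the first claim follows.

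Define $L\phi=\sum_{i,j}\alpha_{ij}\phi^{(j)}(\tau_i)$, so that $f=LK$. Let $\ell_j$ be the Lagrange polynomials for the nodes $\mathbf t$. Applying $L$ in the variable $z$ to

$$K_z=\sum_j\ell_j(z)K_{t_j}+Q_{\mathbf t}(z)K[t_1,\dots,t_p,z]$$

gives

$$\Big\|f-\sum_j(L\ell_j)K_{t_j}\Big\|_\infty\le C\Delta(\mathbf t).\tag{3}$$

This proves the upper bound.

For the lower bound, let $v=\sum_j\beta_jK_{t_j}$. Let $\mathbf z$ list each $\tau_i$ exactly $d_i$ times, followed by $\mathbf t$. There is a vector $\gamma$ such that

$$L\phi-\sum_j\beta_j\phi(t_j)=\sum_l\gamma_l\,\phi[z_1,\dots,z_l]$$

for all smooth $\phi$. By (2), $\|f-v\|\ge c\sqrt n|\gamma|$. Taking $\phi=Q_{\mathbf t}\psi$ for a fixed polynomial $\psi$ gives $|L(Q_{\mathbf t}\psi)|\le C|\gamma|$.

Choose $\psi$ congruent to $(z-\tau_i)^l$ modulo $(z-\tau_i)^{d_i}$ and vanishing to order $d_{i'}$ at every other $\tau_{i'}$. As $l$ runs from $d_i-1$ down to 0, we obtain a triangular system in the $Q_{\mathbf t}^{(j)}(\tau_i)$, $j<d_i$. Its diagonal entries are nonzero multiples of $\alpha_{i,d_i-1}$. Hence $\Delta(\mathbf t)\le C|\gamma|$. □

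It remains to find the probability that a polynomial with random real roots nearly vanishes to order $d$ at a point. Reading a marginal likelihood from such a volume exponent is the approach of Watanabe (2009). Let $e_j$ denote the elementary symmetric polynomials.

**LEMMA 3.** *Let $1\le d\le p$, and let $U$ be a compact interval of positive length that contains 0. Put $s=2$ if 0 is interior to $U$, and $s=1$ otherwise. As $\delta\to0$, the set*

$$E_\delta=\{\mathbf t\in U^p:|e_j(\mathbf t)|\le\delta\text{ for }p-d<j\le p\}$$

*has volume $\delta^{\lambda+o(1)}$, where*

$$\lambda=1+\frac{d-1}{p-d+s}.$$

PROOF. Let $l=p-d+1$ and $h=\delta^{1/(l+s-1)}$.

*Lower bound.* If $s=1$, then $E_\delta$ contains $chU^p$, whose volume has order $h^p=\delta^\lambda$. If $s=2$, then $E_\delta$ contains $ch\mathbf u$ whenever $\mathbf u\in U^p$ and $|e_l(\mathbf u)|\le h$. At an interior point with exactly $l-1$ nonzero coordinates, $e_l$ vanishes and its gradient does not. So these $\mathbf u$ have volume at least $ch$, and $E_\delta$ has volume at least $ch^{p+1}=c\delta^\lambda$.

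*Upper bound.* We first show that on $E_\delta$ the $d-1$ coordinates of smallest modulus are $O(h)$. Assume $d\ge2$, and order $|t_1|\ge\dots\ge|t_p|$. If $s=1$, the coordinates have a common sign, so $|t_{l+1}|^l\le|e_l|\le\delta$. If $s=2$, it suffices to prove that for all real $\mathbf t$ so ordered,

$$|t_{l+1}|\le C\max\{|e_l|^{1/l},\,|e_{l+1}|^{1/(l+1)}\}.\tag{4}$$

Gopalan and Yehudayoff (2020) give related inequalities. We argue directly.

If (4) fails, then by homogeneity there is a sequence with $|t_{l+1}|=1$ along which $e_l$ and $e_{l+1}$ tend to zero. Along a subsequence, the first $j\le l$ coordinates tend to infinity in modulus. The rest converge to a vector $\mathbf u$ with at least $l+1-j$ nonzero entries. Dividing by $t_1\cdots t_j$ gives $e_{l-j}(\mathbf u)=e_{l+1-j}(\mathbf u)=0$.

The polynomial $G(z)=\prod_i(1+u_iz)$ has only real roots and degree at least $l+1-j$, and $G^{(l-j)}$ has a multiple root at 0. By Rolle's theorem and a count of roots, a multiple root of a derivative of $G$ is a root of $G$. But $G(0)=1$. This contradiction proves (4).

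Now fix the positions and values of $d-1$ coordinates of size $O(h)$. In the other $l$ variables, $e_l$ is affine in each variable, and the product of all $l$ has coefficient one. For $0<\rho<1$,

$$\int_U|at+b|^{-\rho}\,dt\le C_\rho|a|^{-\rho}.$$

Integrating one variable at a time gives $\int_{U^l}|e_l|^{-\rho}\le C_\rho^l$. By Markov's inequality, $E_\delta$ has volume at most $C_\rho'\delta^\rho h^{d-1}$. Let $\rho\uparrow1$. □

**THEOREM 2** (Limiting model size). *Assume A1–A5, let $f$ have the form (1), and let $b_n=n^{\omega/2+o(1)}$ with $0\le\omega<\infty$. Put $\Theta=\theta+\omega$. Let $s_i=2$ if $\tau_i$ is interior to $T$, and $s_i=1$ otherwise. Let $\mathcal P_i$ be the set of integers $p\ge d_i$ that minimize*

$$\Theta p+\frac{d_i-1}{p-d_i+s_i}.\tag{5}$$

*Then $\Pr(p\in\mathcal P_1+\dots+\mathcal P_I\mid y)\to1$.*

PROOF. Split $T$ into the intervals $T_i$ of points nearest to $\tau_i$. Suppose that $p_i$ centers fall in $T_i$, and let $Q_i$ be the corresponding factor of $Q_{\mathbf t}$. At $\tau_i$, the cofactor is bounded away from zero and has bounded derivatives. So $\Delta(\mathbf t)$ is within constant factors of $\max_{i,\,j<d_i}|Q_i^{(j)}(\tau_i)|$.

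This is bounded away from zero if some $p_i<d_i$. Otherwise, $|Q_i^{(j)}(\tau_i)|=j!\,|e_{p_i-j}|$, evaluated at the centers in $T_i$ minus $\tau_i$. By Lemma 3, for $p\ge\sum_id_i$ the event $\Delta\le\delta$ has prior probability $\delta^{\lambda_p+o(1)}$, where

$$\lambda_p=\min\Big\{\sum_i\Big(1+\frac{d_i-1}{p_i-d_i+s_i}\Big):\ p_i\ge d_i,\ \sum_ip_i=p\Big\}.$$

By Lemma 2, both $F_p(1)$ and $F_p(2\sqrt H)$ are w.h.p. $n^{-\lambda_p/2+o(1)}$. Proposition 1 then gives

$$a_pb_n^{-p}J_p=n^{\zeta-(\Theta p+\lambda_p)/2+o_P(1)}.$$

By Theorem 1, only finitely many sizes need to be compared. The minimizers of $\Theta p+\lambda_p$ are the sums of minimizers of (5). □

Each $\mathcal P_i$ is a single integer, or two consecutive integers in the case of a tie. Its elements equal $d_i+\sqrt{(d_i-1)/\Theta}+O(1)$. The surplus kernels are selected because they let the centers be placed less precisely. The formula depends on neither the kernel nor the coefficients of $f$. A square root also appears in the learning coefficients of Aoyagi and Watanabe (2005), which concern a realizable mean and a network of fixed size.

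### 5.1. *Model space priors.*

Theorem 2 shows that no polynomial odds remove the surplus for every $f$.

**COROLLARY 2.** *Assume A1, A2, A4, A5 and $\inf_nb_n>1$. Then $\Pr(p=\operatorname{brk}(f)\mid y)\to1$ for every nonzero $f$ of finite border rank if, and only if, $b\in\mathcal H$.*

PROOF. Sufficiency is Theorem 1. For necessity, note that our arguments apply along subsequences.

Suppose that $2\log b_n/\log n\to\omega<\infty$ along a subsequence. Take $I=1$, an interior $\tau_1$, and $d_1>1+6\Theta$. Then (5) is smaller at $d_1+1$ than at $d_1$, so $\Pr(p=d_1\mid y)\to0$ along it.

Suppose instead that $\log b_n\ge cn$ along a subsequence. Take $f=\alpha K_\tau$, with $\alpha\ne0$ so small that w.h.p. $J_0=R_*^\kappa\ge e^{-cn/2}$. Since w.h.p. $J_1\le n^{\zeta+1}$, the posterior odds of $M_1$ against $M_0$ tend to zero. □

### 5.2. *Finite dictionaries.*

A continuum of centers is not essential. The dichotomy persists in ordinary subset selection from a slowly growing list of covariates.

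**COROLLARY 3.** *Assume A1–A5, but restrict the centers to a regular grid of $m=n^{\alpha+o(1)}$ points, for any $\alpha>0$. Then parts 1 and 2 of Theorem 1 still hold.*

PROOF. The proof of part 1 is unchanged. For part 2, let $d=\max_id_i$, and let $\mathbf t$ consist of the $N$ grid points nearest to each $\tau_i$. Then $\Delta(\mathbf t)\le Cm^{-(N-d+1)}$, so w.h.p. $D_{\mathbf t}\le1$ for a large fixed $N$. This configuration has prior probability at least $m^{-NI}$, and Corollary 1 applies. □

### 5.3. *Independent priors on the coefficients.*

The exception in Theorem 1 depends on the prior for $\beta$.

**THEOREM 3.** *Assume A1–A3 and A5, with $\log b_n=n^{o(1)}$. Let $\sigma=1$ be known, and replace the $g$-prior by independent standard normal coefficients. If $f$ has the form (1) with $d=\max_id_i\ge2$, then superinduction occurs.*

PROOF. Let $\tilde J_p$ be the marginal likelihood of $M_p$ divided by the likelihood at $f$. Fix $P$, and let $\varphi(M)$ be the least uniform distance from $f$ to a sum of $P$ kernels with coefficients bounded by $M$. It is definable, and it is positive by compactness, because $f\notin\Sigma_P$. So there is $\eta\in(0,1/4)$ with $\varphi(n^\eta)\ge n^{-1/4}$ for large $n$.

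By (2), w.h.p. every sum $v$ of at most $P$ kernels with coefficients bounded by $n^\eta$ satisfies

$$\|v-f\|^2\ge cn\|v-f\|_\infty^2\ge c\sqrt n.$$

By Lemma 4, these sums contribute at most $e^{-c\sqrt n}$ to $\tilde J_p$. The expected contribution of the other sums is their prior probability, which is at most $2P\exp(-n^{2\eta}/2)$. Hence w.h.p. $\tilde J_p\le\exp(-n^\eta)$ for all $p\le P$.

Now place $N$ centers next to each $\tau_i$, at spacing $h=n^{-1/(N-d+1)}$, with $N$ large. The approximation (3) has error $O(1/n)$. Each $\ell_j$ has denominator at least $ch^{N-1}$ in modulus. At every $\tau_i$, the derivatives of its numerator of order below $d$ are $O(h^{N-d})$. So the coefficients $L\ell_j$ are $O(h^{1-d})$.

Perturbing the centers and coefficients by at most $n^{-3}$ keeps $\|v-f\|\le1$. These parameters have prior probability at least $\exp(-Ch^{2-2d})$. Jensen's inequality on this set gives

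$$\log\tilde J_{NI}\ge-Cn^{2(d-1)/(N-d+1)}-O_P(1).$$

For large $N$ the power of $n$ is less than $\eta$. The prior odds are $\exp(n^{o(1)})$, so $\Pr(p\le P\mid y)\to0$. □

## 6. Examples.

### 6.1. *Hockey sticks.*

Let $K_t(x)=(x-t)_+$ on $[0,1]$. A step at $\tau$ is the limit of $(K_\tau-K_{\tau+h})/h$, so every piecewise linear function has finite border rank. If it has a jump, it lies in no model, since all the models are continuous. By Theorem 1, it causes no superinduction.

### 6.2. *Ridge functions.*

Let $K_t(x)$ be the logistic function of $w\cdot x+w_0$, with $(w,w_0)$ in a box around the origin. Derivatives in $w$ at $w=0$ produce all monomials, so every polynomial has finite border rank. A nonconstant polynomial lies in no model, because finite sums of these kernels are analytic and bounded on $\mathbb R^k$. A network fitted to such a mean under a $g$-prior is therefore always misspecified, yet its posterior width stays bounded.

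Border rank also matters in the $\mathcal M$-closed case. For $K_t(x)=(x_1+tx_2)^3$ with $|t|\le1$, the function $x_1^2x_2$ is the standard example with rank 3 and border rank 2. If $b\in\mathcal H$, the posterior selects $M_2$, although $M_3$ is the smallest true model.

### 6.3. *Gaussian kernels.*

Let $K_t(x)=e^{-(x-t)^2/2}$ and $f(x)=(x-\tau)^{d-1}K_\tau(x)$, with $\tau$ interior to $T$. Table 1 lists the limiting sizes. With the value $r=0.924$ suggested by Fontana and Sansó, their hyper-prior alone doubles the size for small $d\ge2$. Prior odds in $\mathcal H$ remove the surplus entirely.

| $d$ | 1 | 2 | 3 | 4 | 6 | 7 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| $\theta=1$, constant $b_n$ | 1 | 2 | 3 | 4 | 6 | 7 or 8 | 9 | 11 | 22 |
| $r=0.924$, constant $b_n$ | 1 | 4 | 6 | 8 | 12 | 14 | 16 | 19 | 34 |
| Either hyper-prior, $b\in\mathcal H$ | 1 | 2 | 3 | 4 | 6 | 7 | 8 | 10 | 20 |

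TABLE 1. *Limiting number of kernels, from (5) and Theorem 1.*

## 7. Discussion.

Under mixtures of $g$-priors, the boundary between bounded and diverging model size is set by the border rank of the mean. It differs from the boundary between the $\mathcal M$-closed and $\mathcal M$-open cases. A model size that stabilizes is therefore not proof that some model is correct, and the stable value can depend on the hyper-prior.

Our results are asymptotic. For large $d$, adjacent sizes differ only slightly in (5), and the limits in Table 1 may require very large samples. We have not determined how the posterior divides its mass in a tie. The exact limit for multivariate centers under polynomial prior odds also remains open. It would require a multivariate version of Lemma 3.

## APPENDIX

**LEMMA 4.** *Under A1 and A2, there is $H=(\log n)^A$, with $A\ge2$, such that w.h.p.*

$$\|y-v\|^2\ge\|\epsilon\|^2+\tfrac12\|v-f\|^2-H\quad\text{for all }v\in\Sigma_p,\ p\le\log^2n.$$

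*For fixed $p<\operatorname{brk}(f)$, w.h.p. $\inf_{v\in\Sigma_p}\|v-f\|^2\ge cn$.*

PROOF. Put $q=v-f$. We need $2\langle\epsilon,q\rangle\le\|q\|^2/2+H$. We may assume $\|\epsilon\|^2\le2n$, and then the inequality is immediate for $\|q\|>n$.

Condition on the inputs, and let $\nu\ge1$ bound the pseudo-dimension of the class. By A2, we can take $\nu$ to be a power of $\log n$. Apply Sauer's lemma to the points $(x_i,f(x_i)+j/n)$, $|j|\le n^2$. It shows that the vectors $q$ with $\|q\|\le n$ have an $n^{-1/2}$-net of size at most $n^{4\nu}$. W.h.p. every net point $\bar q$ satisfies $|\langle\epsilon,\bar q\rangle|\le\|\bar q\|\sqrt{10\nu\log n}$. Therefore

$$2\langle\epsilon,q\rangle\le2(\|q\|+1)\sqrt{10\nu\log n}+3\le\|q\|^2/2+C\nu\log n.$$

For the second claim, $\int\min\{1,(v-f)^2\}$ is bounded away from zero on $\Sigma_p$. Otherwise a sequence would converge to $f$ in measure, and a subsequence almost everywhere. These integrands are a Lipschitz transform of a truncated class of finite pseudo-dimension, so the uniform law of large numbers applies. □

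PROOF OF PROPOSITION 1. We work on the event of Lemma 4, intersected with $|\|\epsilon\|^2-n|\le n^{2/3}$. The ratio $R_*$ converges to $(1+\int f^2)^{-1}\in(0,1)$. So w.h.p. the numbers $R_*(1-z/\|\epsilon\|^2)$, for $|z|\le cn$, lie in a fixed compact subset of $(0,1)$. Let $\overline w_p$ and $\underline w_p$ be the largest and smallest values of $w_p$ on that set. Since $BF_p$ is non-increasing,

$$RSS_{\mathbf t}\ge\|\epsilon\|^2-z,\ \ |z|\le cn\ \Longrightarrow\ R_*^\kappa BF_p(R_{\mathbf t})\le\overline w_p(1-z/\|\epsilon\|^2)^{-\kappa},\tag{6}$$

$$RSS_{\mathbf t}\le\|\epsilon\|^2+z,\ \ 0\le z\le cn\ \Longrightarrow\ R_*^\kappa BF_p(R_{\mathbf t})\ge\underline w_pe^{-z}.\tag{7}$$

*Part 1.* For $p=0$, use $J_0=R_*^\kappa$. For $p\ge1$, Lemma 4 allows $z=-c'n$ in (6).

*Part 2.* We may take $\delta$ small. Choose a nonzero sum $v$ of linearly independent kernels with $\int(v-f)^2<\delta/4$. By continuity and the law of large numbers, w.h.p. every $\mathbf t$ in a fixed neighborhood of its centers has full rank and $RSS_{\mathbf t}\le\|\epsilon\|^2+\delta n/2$. The prior probability of this neighborhood is bounded below, also on a grid whose mesh tends to zero. Now apply (7).

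*Part 3.* Condition on the inputs. If $D_{\mathbf t}\le1$, then $RSS_{\mathbf t}\le\|\epsilon\|^2+1+2|\xi_{\mathbf t}|$, where $\xi_{\mathbf t}$ is centered normal with variance at most one. By Markov's inequality, w.h.p. $|\xi_{\mathbf t}|\le\log\log n$ on at least half of the prior mass $F_p(1)$. Then (7) and A4 give the lower bound.

If $D_{\mathbf t}>2\sqrt H$, Lemma 4 allows $z=-H$ in (6). These configurations contribute at most $\overline w_pe^{-H/16}$.

For any $\mathbf t$, let $\chi_{\mathbf t}$ be the squared norm of the projection of $\epsilon$ onto $V_{\mathbf t}+\mathbb Rf$. It is chi-squared with at most $p+1$ degrees of freedom, and $RSS_{\mathbf t}\ge\|\epsilon\|^2-\chi_{\mathbf t}$. Together with Lemma 4, this allows $z=z_{\mathbf t}=\min(H,\chi_{\mathbf t})$ in (6). The right side of (6) is then at most $2\overline w_pe^{z_{\mathbf t}/2}$. Since $z_{\mathbf t}\le1+(1-1/H)\chi_{\mathbf t}$,

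$$\mathbb E\,e^{z_{\mathbf t}/2}\le2H^{(p+1)/2}.\tag{8}$$

Integrating (8) over $\{D_{\mathbf t}\le2\sqrt H\}$ and applying Markov's inequality gives the upper bound.

*Part 4.* Integrate (8) over all $\mathbf t$. By Markov's inequality and a union bound, w.h.p. $J_p\le4n\overline w_pH^{(p+1)/2}$ for all $1\le p\le\log^2n$. By A4, this gives the first bound.

For the second bound, the monotonicity of $BF_p$ and of $w_p$ gives, when $R_*\le1$,

$$R_*^\kappa BF_p(R_{\mathbf t})\le BF_p\big(\min\{1,RSS_{\mathbf t}/\|\epsilon\|^2\}\big).\tag{9}$$

Given the inputs and $\|\epsilon\|$, the projection of $\epsilon$ onto the orthogonal complement of $V_{\mathbf t}$ has density proportional to $(\|\epsilon\|^2-\|z\|^2)^{p/2-1}$ on the ball of radius $\|\epsilon\|$. For $p\ge2$ this density is radially non-increasing. By the inequality of Anderson (1955), translating such a vector makes its norm stochastically larger.

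So the expectation of the right side of (9) is at most its value at $f=0$. That value is one, because $BF_p(R_{\mathbf t})$ is a probability density for $y/\|y\|$ with respect to the uniform law on the sphere. Markov's inequality and a union bound over fewer than $n$ sizes complete the proof. □
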